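# An Almost-Linear Time Approximation Scheme for Fractional $k$-Vertex-Connected Spanning Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized approximation scheme for the standard linear programming relaxation of the minimum cost $k$-vertex-connected spanning subgraph problem. The input is a simple undirected $k$-connected graph with $m$ edges and integer costs between $0$ and $c_{\max}$. With high probability, the scheme returns a fractional solution that satisfies every covering and box constraint exactly and costs at most $1+\epsilon$ times the optimum. For every $k$, it runs in time $m^{1+o(1)}\,\mathrm{poly}(1/\epsilon,\log c_{\max})$. The earlier bounds known to us for this relaxation are at least quadratic in $m$. For simple directed graphs on $n$ vertices, we obtain the same result with $n^{2+o(1)}$ in place of $m^{1+o(1)}$.

The scheme keeps the phases of Fleischer's method for covering with box constraints, but does not treat violated constraints one at a time. A phase can be completed by dual steps that each collect only a small fraction of the available dual value. We find such steps with minimum cost flows, using a convex cost version of isolating cuts and a compression of nearly identical neighborhoods.

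## 1 Introduction

**Problem Statement.** Let $G=(V,E)$ be a simple undirected $k$-vertex-connected graph with $n$ vertices, $m$ edges and nonnegative integer costs $c$. A *separation* is a partition $S=(L,Z,R)$ of $V$ with $L$ and $R$ nonempty. Let $\delta(S)$ be the set of edges between $L$ and $R$. The *value* of $S$ under $x$ is $\mathrm{val}(S,x)=|Z|+x(\delta(S))$. The relaxation of the minimum cost $k$-connected spanning subgraph problem is

$$
\begin{array}{lll}
\text{minimize} & c^\top x\\
\text{subject to} & x(\delta(S))\ge k-|Z| & \text{for every separation } S=(L,Z,R),\\
& 0\le x(e)\le 1 & \text{for every } e\in E.
\end{array}\tag{VC}
$$

This is the set-pair formulation of Frank and Jordán [15]. It underlies approximation algorithms for the integer problem [10, 11]; see [23] for recent progress on that problem.

Fleischer [14] showed how to approximate covering programs with box constraints without violating either kind of constraint, and vertex connectivity is one of her applications. Exact feasibility is a strong demand here. If every cost is 0 or 1, then the optimum of (VC) is zero exactly when the edges of cost zero form a $k$-connected graph. So any such scheme also tests vertex connectivity exactly.

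**Our Contribution.** We show that approximating (VC) reduces to minimum cost flow, with an overhead that does not depend on $k$. The algorithm is randomized and succeeds with high probability. Its running time is $m^{1+o(1)}\,\mathrm{poly}(1/\epsilon,\log c_{\max})$ (Theorem 4.1). The degree of the polynomial is large and we have not tried to reduce it. All our results concern fractional solutions; we do not speed up rounding.

Section 2 recasts the phases of [14] so that a step may use any dual vector of nonnegative gain. We attach to the current state a *residual value*, which is the largest gain that one step could achieve. Every step lowers the residual value by at least its own gain. It therefore suffices to collect a $1/\mathrm{poly}(1/\epsilon,\log(nc_{\max}))$ fraction of this value at a time.

Section 3 shows that the vertices on the smaller side of a relevant violated separation have nearly the same neighbors along edges with $x(e)=1$. We cluster the vertices by these neighborhoods. There are then two cases, according to whether most of the smaller side lies outside or inside the common neighborhood of its cluster.

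Section 4 gives a step for each case. In the first, a few flow computations produce disjoint regions that together carry enough dual value. Ordinary isolating cuts do not suffice, because a good step may be spread over a long chain of nearly minimum separations. In the second case, each flow computation runs on a compressed network, and the density of the cluster pays for the repetitions.

Section 4.5 treats other feasible instances, with the same dependence on $\epsilon$ and $c_{\max}$. The time is $n^{2+o(1)}$ for simple directed graphs, $k^{O(1)}m^{1+o(1)}$ for $k$-connecting a set of terminals in an undirected graph, and $q\,m^{1+o(1)}$ for $q$ arbitrary demand pairs.

**Related Work.** Fleischer's scheme [14] builds on that of Garg and Könemann [17]. It uses $\tilde O(m/\epsilon^2)$ oracle calls. For $q$ demand pairs with vertex or directed connectivity requirements, it takes $\tilde O(m(m+nq)/\epsilon^2)$ time, plus $q$ minimum cost flows. Program (VC) can be written with $q=O(kn)$ pairs. The schemes of Garg and Khandekar [16] and Feldmann et al. [13] also have time bounds that are at least quadratic.

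For uniform *edge* connectivity, nearly linear time is known. Chekuri and Quanrud [7] achieved it without box constraints, and Chalermsook et al. [6] with them. Koh, Weinstein and Yingchareonthawornchai [19] gave parallel versions. These algorithms find nearly minimum edge cuts through tree packings, and that method does not apply to separations.

We borrow several ideas. Isolating cuts are due to Li and Panigrahi [21] and Abboud, Krauthgamer and Trabelsi [1], and were extended to vertex cuts in [8, 20]. Li et al. [20] compute the vertex connectivity of an unweighted graph with polylogarithmically many maximum flows. The similarity of neighborhoods, and the split into an isolating case and a compression case, come from their work. Here these ideas must cope with fractional, changing capacities and must yield large dual steps. Penalizing the size of one side of a cut follows [5]. Improving crude dual solutions by repetition is familiar from transshipment [22].

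### 1.1 Preliminaries and Notation.

We assume that $1/\epsilon$ is a sufficiently large integer, and prove a ratio of $1+O(\epsilon)$. We write $\mathrm{vol}(X)$ for the sum of the degrees in $G$ of the vertices in $X$. We write $|y|$ for the sum of the entries of a vector $y$, and $a^+=\max\{a,0\}$.

Replace each cost by $\lceil m/\epsilon\rceil c(e)+1$, and round it up to a number of the form $\lfloor(1+\epsilon)^i\rfloor$. A $(1+O(\epsilon))$-approximate solution for the new costs has original cost at most $(1+O(\epsilon))(\mathrm{OPT}+\epsilon)$. If the edges of cost zero are not feasible by themselves, then $\mathrm{OPT}\ge1$. So we return those edges when the original cost found is below 1, and the solution found otherwise.

From now on the costs are positive integers. Put $W=n\,c(E)/\epsilon$. The costs take $O(\epsilon^{-1}\log W)$ distinct values. The symbol $\Lambda$ stands for a quantity bounded by a polynomial in $1/\epsilon$ and $\log W$, and may differ between occurrences. *High probability* means $1-W^{-a}$ for any desired constant $a$.

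A *difference program* minimizes a sum of convex piecewise linear functions of differences of two variables. Its constraints are bounds on such differences, and one variable is fixed at zero. Its *size* is the number of linear pieces and constraints. It is the dual of a minimum cost flow problem with $O(1)$ arcs per piece or constraint [2]. An optimal flow can be found by [4, 9], and optimal potentials by shortest paths in the residual network [3]. This gives the only subroutine we need.

**Fact 1.1** *A difference program of size $\sigma$ with a finite optimum, whose data are $b$-bit numbers over a common denominator, can be solved in expected time $\sigma^{1+o(1)}b^{O(1)}$. If all breakpoints and bounds are multiples of a common unit, then so is the solution.*

A faster flow algorithm, such as the one announced in [24], can be substituted here.

## 2 Covering with Box Constraints by Large Dual Steps

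Consider a feasible program
$$\min\{c^\top x: Ax\ge b,\ 0\le x\le \mathbf 1\},\tag{P}$$
where $A$ is a 0-1 matrix, $b$ is integral, and some entry of $b$ is positive. We index the variables by $e\in E$. Since the costs are positive integers, $\mathrm{OPT}\ge1$.

### 2.1 The Approximation Scheme.

Fix an integer $\bar s\ge0$ and a number $0<\eta\le\epsilon$ with $\bar s\eta\le\epsilon$. Let $J$ be the least integer with $(1+\eta)^{-J}c(E)\le\epsilon$, and let $T=\lceil J/\epsilon\rceil$. For every integer $j$, put
$$U(j)=\min\{1,(1+\eta)^{j-J}\}.$$

The state is a real vector $p$. For each integer *shift* $s\ge0$, it determines capacities and convex functions
$$x^s(e)=U\big(\lfloor p(e)/c(e)\rfloor+s\big),\qquad g^s_e(a)=\int_0^a U\big(\lfloor (p(e)+r)/c(e)\rfloor+s\big)\,dr\quad(a\ge0).$$
Both grow with $s$, and $x^s\le(1+\eta)^sx^0$. Each $g^s_e$ is superadditive, since it is convex and vanishes at 0.

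A *raise* is a vector $y\ge0$ indexed by the rows of $A$. Its *load* is $a=A^\top y$, and applying it adds $a$ to $p$. For an *allowance* $\theta\ge0$, define
$$\mathrm{gain}(y;\theta,s)=(b-\theta\mathbf 1)^\top y-\sum_e g^s_e(a(e)).$$
A raise is *legal* if $\mathrm{gain}(y;0,0)\ge0$. This holds whenever its gain is nonnegative for some $\theta$ and $s$.

```
CoverByRaises
(1) p ← 0
(2) repeat T times                                        – phase –
(3)     apply legal raises until  A x^s̄ ≥ b − ε1
(4)     record the vector  min{1, x^s̄/(1 − ε)}
(5)     p ← p − c
(6) return the cheapest recorded vector
```
Figure 1: The outer scheme.

Throughout the algorithm $p\ge-Tc$, so each $g^s_e$ has at most $J+T+1$ pieces.

### 2.2 Algorithm Analysis.

**Theorem 2.1** *However line (3) is carried out, CoverByRaises returns a feasible solution of (P) of cost at most $(1+O(\epsilon))\mathrm{OPT}$.*

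**Proof:** Consider row $i$ and a recorded vector. Suppose that $d$ of the variables in this row equal 1 in the recorded vector. If $d\ge b(i)$, the row is satisfied. Otherwise the remaining variables of the row have $x^{\bar s}$-sum at least $b(i)-d-\epsilon\ge(1-\epsilon)(b(i)-d)$. Each is divided by $1-\epsilon$, so the row is again satisfied.

For the cost, let $G_e(z)=\int_0^zU(\lfloor r/c(e)\rfloor)\,dr$ and $\Psi=\sum_eG_e(p(e))$. A legal raise $y$ increases $\Psi$ by at most $b^\top y$. Let $x_\tau$ be the vector $x^0$ at line (4) of phase $\tau$. Line (5) decreases $\Psi$ by at least $c^\top x_\tau/(1+\eta)$. If $\hat y$ is the sum of all raises, then at the end
$$\Psi\le b^\top \hat y-\frac1{1+\eta}\sum_\tau c^\top x_\tau .$$

Obtain $\hat x$ from an optimal solution by increasing to $U(0)$ every entry that is smaller. Then $c^\top\hat x\le\mathrm{OPT}+\epsilon$. The slope of $G_e$ is positive everywhere, is at most $U(0)$ to the left of 0, and equals 1 to the right of $Jc(e)$. Hence $G_e(z)\ge\hat x(e)(z-Jc(e))$ for every $z$. The final state is $p=A^\top \hat y-Tc$, so
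$$\Psi\ge \hat x^\top A^\top \hat y-(T+J)c^\top\hat x\ge b^\top \hat y-(T+J)c^\top\hat x .$$
Thus some phase has $c^\top x_\tau\le(1+\eta)(1+\epsilon)(\mathrm{OPT}+\epsilon)$. Line (4) loses a further factor of at most $(1+\eta)^{\bar s}/(1-\epsilon)$. ∎

For a set $\mathcal A$ of rows, the *residual value* $\Phi(\mathcal A;\theta,s)$ is the maximum of $\mathrm{gain}(y;\theta,s)$ over raises supported on $\mathcal A$. We omit $\mathcal A$ when it contains all rows. Put $\Phi_{\max}=(J+T)c(E)$.

**Lemma 2.2**

*(a) We have $0\le\Phi(\mathcal A;\theta,s)\le\Phi_{\max}$. If $\mathrm{gain}(y;\theta,s)\ge0$, then $\theta|y|\le\Phi_{\max}$.*

*(b) No raise increases $\Phi(\mathcal A;\theta,s)$. A raise $y$ decreases $\Phi(\theta,s)$ by at least $\mathrm{gain}(y;\theta,s)$.*

*(c) We have $Ax^{s+1}\ge b-(\theta+\Phi(\theta,s))\mathbf 1$.*

*(d) Let $y$ attain $\Phi(\mathcal A;\theta,s)$ and have load $a$. Let $x^\circ(e)$ be the left derivative of $g^s_e$ at $a(e)$, or $x^s(e)$ if $a(e)=0$. Then $A(i)x^\circ\le b(i)-\theta$ whenever $y(i)>0$. If $Ax^s\ge b-\Delta\mathbf 1$, then $\Phi(\mathcal A;\theta,s)\le\Delta|y|$.*

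**Proof:** (a) We have $g^s_e(a)\ge a-(J+T)c(e)$ and $A\mathbf 1\ge b$. Hence $\mathrm{gain}(y;\theta,s)\le\Phi_{\max}-\theta|y|$. The gain is concave and piecewise linear in $y$, so the maximum is attained.

(b) A raise with load $a_0$ replaces $g^s_e(a)$ by $g^s_e(a_0(e)+a)-g^s_e(a_0(e))$, which is no smaller. The new gain of any $y'$ is the old gain of $y+y'$ minus the old gain of $y$.

(c) Take $y$ to be a unit vector. Since $c(e)\ge1$, we have $g^s_e(1)\le x^{s+1}(e)$.

(d) If the first claim failed, a slight decrease of $y(i)$ would increase the gain. The second follows from $g^s_e(a)\ge x^s(e)a$. ∎

## 3 The Structure of Violated Separations

We now take (P) to be (VC) and consider one phase. Within a phase, capacities only increase.

The phase begins with a *degree step*. For each vertex $v$ in turn, raise the separation $(\{v\},\emptyset,V\setminus\{v\})$ by the least amount that makes the $x^0$-degree of $v$ at least $k$. This raise is legal, because the degree is below $k$ for every smaller amount. Let $\bar x$ be the vector $x^0$ after this step, extended by zero to nonadjacent pairs.

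An edge is *full* if $\bar x(e)=1$. Let $F(v)$ be the set of vertices joined to $v$ by full edges. A separation is *violated* if $\mathrm{val}(S,\bar x)<k$. It is *reduced* if it is violated, $\delta(S)$ contains no full edge, and $|L|\le|R|$. These notions are fixed for the rest of the phase.

A *random sink* for $t$ is a uniformly random vertex outside $F(t)\cup\{t\}$. If there is no such vertex, the procedures below skip $t$. Put $\beta=2+1/\eta$.

**Lemma 3.1** *Let $S$ be violated and let $t\in L$. Then $|L|,|R|\ge2$, and*
$$|(L\cup Z)\setminus F(t)|\le\beta|L|,\qquad k-|Z|<2|L|.$$
*If $S$ is reduced, then $F(t)\subseteq L\cup Z$, and a random sink for $t$ lies in $R$ with probability at least $1/(1+\beta)$.*

**Proof:** The graph is simple and $\bar x\le\mathbf 1$. So a separation with a side $\{v\}$ has value at least the $\bar x$-degree of $v$, and is not violated. Next,
$$|Z|+\bar x(L,R)<k\le |L|-1+\bar x(t,Z)+\bar x(t,R),\tag{1}$$
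and therefore
$$\sum_{z\in Z}(1-\bar x(tz))+\bar x(L\setminus\{t\},R)<|L|-1.\tag{2}$$
Each $z\in Z\setminus F(t)$ contributes at least $\eta/(1+\eta)$ to the sum. This gives the first bound. Applying (2) to another vertex of $L$ shows that $\bar x(t,R)<|L|-1$. With (1), this gives the second bound.

If $S$ is reduced, then $F(t)$ misses $R$. The possible sinks are the vertices of $R$ and at most $\beta|L|\le\beta|R|$ others. ∎

The next lemma uses random projections and a shifted grid, as in locality sensitive hashing [12].

**Lemma 3.2** *For each $\ell\le n$, one can compute in time $m\Lambda$ a list of $O(\log W)$ partitions of $V$ into clusters such that, with high probability:*

*(a) any two vertices $u,v$ in one cluster have $|F(u)\triangle F(v)|\le D$, where $D=O(\beta\ell\log^3W)$;*

*(b) for every reduced separation with $|L|\le\ell$, the set $L$ lies in a cluster of some partition.*

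**Proof:** Call $|F(u)\triangle F(v)|$ the distance between $u$ and $v$. By Lemma 3.1, the set $L$ in (b) lies in the ball of radius $r=2\beta\ell$ around any of its vertices. So it suffices to place each of these $n$ balls in a cluster.

Let $d$ be a large multiple of $\log W$. Put $a=\lceil\sqrt{rd}\,\rceil$, $w=8da$ and $D=4w^2$. For each of $d$ coordinates, give every vertex a random sign, and map $v$ to the sum of the signs in $F(v)$. The clusters are the cells of a randomly shifted grid of width $w$.

By Hoeffding's inequality, with high probability all pairs within distance $r$ differ by at most $a$ in every coordinate. The grid then splits a given ball with probability at most $2ad/w=1/4$. For a pair at distance more than $D$, the difference in one coordinate is a sum of more than $D$ independent signs. It lies in $(-w,w)$ with probability at most $w/\sqrt D=1/2$. So the pair shares a cell with probability at most $2^{-d}$. We repeat the construction $d$ times. ∎

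We compute these partitions for every power of two $\ell\le n$, and assume that (a) and (b) hold. For a cluster $C$, let $F_C$ be a smallest set among the sets $F(v)$ with $v\in C$. Then
$$|C|\,|F_C|\le\mathrm{vol}(C).\tag{3}$$
By Lemmas 3.1 and 3.2, every violated separation with $L\cap C\ne\emptyset$ satisfies
$$|(L\cup Z)\setminus F_C|\le\beta|L|+D.\tag{4}$$

Fix $\ell$ and one of its partitions. Consider the reduced separations with $\ell/2<|L|\le\ell$ whose side $L$ lies in some cluster $C$. We divide them into classes.

- Those with $|L\setminus F_C|\ge|L|/2$ form one *outer class*, taken over all clusters of the partition.
- The others form *inner classes*. There is one for each cluster $C$ and each power of two $\nu$, defined by $L\subseteq C$ and $\nu/2<\mathrm{vol}(L)\le\nu$.

Every reduced separation belongs to at least one class.

**Lemma 3.3** *At any time after the degree step, and for every $\theta>0$ and $s\ge0$, we have $\Phi(\theta,s)\le\sum_{\mathcal A}\Phi(\mathcal A;\theta,s)$, where the sum is over all classes.*

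**Proof:** Let $y$ attain $\Phi(\theta,s)$. By Lemma 2.2(d), every separation $S$ in its support is violated, since $x^\circ\ge\bar x$.

Suppose that a full edge $uw$ has $u\in L$ and $w\in R$. As $|R|\ge2$, moving $w$ into $Z$ gives a separation. Transfer the weight $y(S)$ to it. The first term of the gain drops by $y(S)$. The subtracted term drops by at least as much, because $g^s_{uw}(a)=a$ and no load increases. So the new vector is also optimal.

Each transfer enlarges $Z$, so we can continue until no full edge crosses a separation in the support. After exchanging $L$ and $R$ where necessary, the support consists of reduced separations. Split $y$ among the classes. By superadditivity of the functions $g^s_e$, its gain is at most the sum of the gains of its parts. ∎

## 4 Fractional Vertex Connectivity

This section proves our main result.

**Theorem 4.1** *Let $G$ be a simple undirected $k$-vertex-connected graph with integer costs in $[0,c_{\max}]$. A randomized algorithm finds, with high probability, a feasible solution of (VC) of cost at most $(1+\epsilon)\mathrm{OPT}$ in time $m^{1+o(1)}\,\mathrm{poly}(1/\epsilon,\log c_{\max})$.*

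For a constant $c_1$, set
$$I=\lceil c_1\log W\rceil,\qquad \gamma=\frac1{12I},\qquad \bar s=(3I+1)\lceil\log_{4/3}(k/\epsilon)\rceil,\qquad \eta=\epsilon/\bar s .$$
Then $\Phi_{\max}\le c_1W^{O(1)}$, so we can choose $c_1$ such that $2^I\ge4\Phi_{\max}/\epsilon$.

After the degree step, a phase runs in *stages*. A stage has a number $\Delta>\epsilon$ and a shift $s_*$, and starts with the guarantee
$$\mathrm{val}(S,x^{s_*})\ge k-\Delta\quad\text{for every separation }S.\tag{5}$$
It establishes (5) for $3\Delta/4$ and $s_*+3I+1$. The first stage has $\Delta=k$ and $s_*=0$.

Within a stage, for $0\le i\le I$, put
$$\theta_i=\Delta/2-3i\gamma\Delta,\qquad s_i=s_*+3(I-i),\qquad \Phi_i=\Phi(\theta_i,s_i).$$
Thus $\theta_i\ge\Delta/4$ and $\Phi_0\le\Phi_1\le\dots\le\Phi_I$. We will find raises whose gain at index $i+1$ is comparable to $\Phi_i$.

In Sections 4.1–4.3 we fix $i<I$ and abbreviate
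$$(\theta,s)=(\theta_i,s_i),\qquad(\theta',s')=(\theta_{i+1},s_{i+1})=(\theta-3\gamma\Delta,\ s-3).$$
The *gain* of a raise that we apply always refers to $(\theta',s')$. For the scale $\ell$ under discussion, put $B=\beta\ell/\gamma+D$. Note that $2\ell\le B\le\Lambda\ell$.

### 4.1 Profiles.

A *profile* $\pi$ of height $\lambda$ gives each vertex two numbers $0\le\mathrm{lo}(v)\le\mathrm{hi}(v)\le\lambda$. Its *energy* is
$$\mathcal E(\pi)=\sum_v(\mathrm{hi}(v)-\mathrm{lo}(v))+\sum_{(u,w)}g^{s'}_{uw}\big((\mathrm{lo}(u)-\mathrm{hi}(w))^+\big).$$
The second sum is over both orientations of every edge, and at most one of the two terms of an edge is nonzero. A *$(t,t')$-profile* has $\mathrm{lo}(t)=\lambda$ and $\mathrm{hi}(t')=0$. We use four properties.

**Levels.** For $0\le\tau<\lambda$, a $(t,t')$-profile defines the separation $S_\tau$ with $L_\tau=\{\mathrm{lo}>\tau\}$ and $R_\tau=\{\mathrm{hi}\le\tau\}$. Weighting each $S_\tau$ by $d\tau$ gives a raise whose gain is exactly $(k-\theta')\lambda-\mathcal E(\pi)$. Only edges with an end in $L_0$ receive load. By (5),
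$$\mathcal E(\pi)\ge\int_0^\lambda\mathrm{val}(S_\tau,x^{s'})\,d\tau\ge(k-\Delta)\lambda.\tag{6}$$

**Splitting.** For $0\le\tau\le\lambda$, the *lower part* $\min\{\pi,\tau\}$ and the *upper part* $(\pi-\tau)^+$ are profiles. Their edge loads add up to those of $\pi$. So their energies sum to at most $\mathcal E(\pi)$. The *bottom layer* is the lower part when $\tau$ is the least positive entry of $\pi$. All its levels equal $S_0$.

**Submodularity and symmetry.** A convex function of a difference of two variables is submodular. Hence
$$\mathcal E(\min\{\pi,\sigma\})+\mathcal E(\max\{\pi,\sigma\})\le\mathcal E(\pi)+\mathcal E(\sigma).\tag{7}$$
The *reflection* $(\mathrm{lo},\mathrm{hi})\mapsto(\lambda-\mathrm{hi},\lambda-\mathrm{lo})$ preserves energy.

**Witnesses.** Let $y$ attain the current value $\Phi(\mathcal A;\theta,s)$ of a class $\mathcal A$, and let $x^\circ$ be as in Lemma 2.2(d). For vertices $t,t'$, restrict $y$ to the separations with $t\in L$ and $t'\in R$. Let $Y_{tt'}$ be the remaining weight. Summing over these separations, put
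$$\mathrm{lo}=\sum y(S)\mathbf 1_L,\qquad \mathrm{hi}=\sum y(S)\mathbf 1_{L\cup Z},\qquad a_{uw}=\sum_{S:\,u\in L,\,w\in R}y(S).$$
This defines a $(t,t')$-profile $\pi_{tt'}$ of height $Y_{tt'}$. We have $(\mathrm{lo}(u)-\mathrm{hi}(w))^+\le a_{uw}$, and $a_{uw}$ is at most the load of $y$ on $uw$. So the term of $(u,w)$ in the energy is at most $x^\circ(uw)a_{uw}$. Lemma 2.2(d) now gives
$$\mathcal E(\pi_{tt'})\le\sum_v(\mathrm{hi}(v)-\mathrm{lo}(v))+\sum_{(u,w)}x^\circ(uw)\,a_{uw}\le(k-\theta)Y_{tt'}.\tag{8}$$
Witnesses are used only in the analysis.

### 4.2 Isolating regions for an outer class.

Fix $\ell$ and one of its partitions. Procedure Isolate has four steps.

1. In each cluster $C$, make each vertex of $C\setminus F_C$ a *seed*, independently with probability $1/(2B)$. Give each seed $t$ a random sink $t'$. Choose $\lambda$ uniformly among the powers of two between $W^{-c_2}$ and $W^{c_2}$, where $c_2$ is a large constant.

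2. For each cluster $C$ and each bit position $j$ of the vertex names, compute a profile $\sigma_j$ of height $\lambda$ and minimum energy under the following conditions. A seed of $C$ has $\mathrm{lo}=\mathrm{hi}=\lambda$ if its bit $j$ is 1, and $\mathrm{lo}=\mathrm{hi}=0$ otherwise. Every vertex outside $C$ has $\mathrm{lo}\le\lambda/2\le\mathrm{hi}$.

3. For a seed $t\in C$, let $\sigma_j^t$ be $\sigma_j$ or its reflection, whichever places $t$ at $\lambda$. The *region* $X_t$ is the set of vertices that have $\mathrm{lo}>\lambda/2$ in every $\sigma^t_j$.

4. For each seed $t$, compute a $(t,t')$-profile of maximum gain among those of any height with $\mathrm{lo}=0$ outside $X_t$. Apply one half of the sum of the resulting raises.

**Lemma 4.2** *Isolate takes time $m^{1+o(1)}\Lambda$. Its gain is at least half the sum of the gains computed in step 4, and in particular is nonnegative.*

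**Proof:** Each region lies in the cluster of its seed. Two seeds of one cluster differ in some bit $j$. In $\sigma_j$, one of their regions has $\mathrm{lo}>\lambda/2$ and the other has $\mathrm{hi}<\lambda/2$. So all regions are disjoint, and each edge receives load from at most two seeds. The bound on the gain follows from $g((a+a')/2)\le(g(a)+g(a'))/2$.

In step 2, a vertex that is neither in $C$ nor adjacent to it can be fixed at $\lambda/2$. An edge with no end in $C$ contributes nothing. So each program is a difference program of size $\Lambda\,\mathrm{vol}(C)$. In step 3, the entries of a vertex in the profiles $\sigma_j$ spell out the name of the only seed whose region can contain it. The program for $t$ in step 4 has size $\Lambda\,\mathrm{vol}(X_t)$. ∎

Let $\omega$ be $\epsilon/32$ divided by the number of outer classes.

**Lemma 4.3** *Let $\mathcal A$ be the outer class of the partition. Its residual value before the call satisfies $\Phi(\mathcal A;\theta,s)\le\Lambda\cdot\mathbb E[\text{gain of Isolate}]+\omega$.*

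**Proof:** Assume that $\Phi(\mathcal A;\theta,s)>\omega$, and take the witnesses for $\mathcal A$. Fix a cluster $C$, a vertex $t\in C\setminus F_C$, and a sink $t'$ with $Y:=Y_{tt'}>0$.

Call a $(t,t')$-profile *admissible* if $\mathrm{lo}=0$ outside $C$. Its *penalized energy* is
$$\mathcal E(\pi)+\frac{\gamma\Delta}{\ell}\sum_v\mathrm{lo}(v).$$
Let $f(\lambda)$ be the least penalized energy of an admissible profile of height $\lambda$. The function $f$ is convex, since the problem is jointly convex in the profile and its height.

By (6), $f(\lambda)\ge(k-\Delta)\lambda$. The witness $\pi_{tt'}$ is admissible, and its separations have $|L|\le\ell$. So (8) gives $f(Y)\le(k-\theta+\gamma\Delta)Y$. For $\lambda\le\gamma Y$, it follows that
$$\frac{f(Y)-f(\lambda)}{Y-\lambda}\le k-\theta+\gamma\Delta+(\Delta-\theta+\gamma\Delta)\frac{\gamma}{1-\gamma}\le k-\theta+2\gamma\Delta=:\kappa .$$
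Here we used $\theta\ge\Delta/4$ and $\gamma\le1/12$. Thus all slopes of $f$ on $[0,\gamma Y]$ are at most $\kappa$, and $\kappa<k$.

Let $\lambda$ be the power of two in $(\gamma Y/2,\gamma Y]$, and let $\pi$ attain $f(\lambda)$. Split off its bottom layer, of height $\tau$. The upper part is admissible, so the bottom layer has penalized energy at most $f(\lambda)-f(\lambda-\tau)\le\kappa\tau$. Therefore
$$\mathrm{val}(S_0,x^{s'})+\gamma\Delta|L_0|/\ell\le\kappa .$$
So $S_0$ is violated, and (5) gives $|L_0|\le\ell/\gamma$. By (4), at most $B$ vertices outside $F_C$ have $\mathrm{hi}>0$ in $\pi$.

Condition on step 1 making $t$ a seed and choosing this $t'$ and this $\lambda$. The profile $\pi$ does not depend on the other seeds. So with probability at least $1/2$, it vanishes at every other seed of $C$. Suppose that it does.

Then $\max\{\pi,\sigma^t_j\}$ satisfies the conditions under which $\sigma^t_j$ has minimum energy. By (7), replacing $\pi$ with $\min\{\pi,\sigma^t_j\}$ does not increase its energy. The penalty does not increase either. The new profile is still admissible, has height $\lambda$, and vanishes at the other seeds. We make this replacement for every $j$ in turn.

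The result has penalized energy at most $f(\lambda)$, and has $\mathrm{lo}\le\lambda/2$ outside $X_t$. Split it at $\lambda/2$. The lower part is admissible, so the upper part has energy at most $f(\lambda)-f(\lambda/2)\le\kappa\lambda/2$. The upper part is a candidate in step 4, and its gain is at least
$$(k-\theta'-\kappa)\lambda/2=\gamma\Delta\lambda/2\ge\gamma^2\Delta Y_{tt'}/4 .$$

It remains to sum over $t$. Every separation of $\mathcal A$ has more than $\ell/4$ possible seeds in $L$. By Lemma 3.1,
$$\sum_t\mathbb E_{t'}[Y_{tt'}]\ge\frac{\ell|y|}{4(1+\beta)} .$$
Pairs with $Y_{tt'}<|y|/(8n(1+\beta))$ contribute at most half of the right side. Lemma 2.2 gives $\omega/k\le|y|\le4\Phi_{\max}/\epsilon$. So for every other pair the required $\lambda$ is in the range of step 1, and is chosen with probability $\Omega(1/\log W)$. By Lemma 4.2, the expected gain is
$$\Omega\left(\frac{1}{B\log W}\cdot\frac{\gamma^2\Delta\,\ell\,|y|}{1+\beta}\right)\ge\frac{\Delta|y|}{\Lambda}\ge\frac{\Phi(\mathcal A;\theta,s)}{\Lambda}.$$
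∎

### 4.3 Compressed networks for an inner class.

Fix $\ell$, a cluster $C$ and $\nu$. Let $\mathcal A$ be the corresponding inner class, and let $K=C\cap F_C$. The class is empty unless $|K|>\ell/4$ and $\mathrm{vol}(C)>\nu/2$, and we skip it if either inequality fails. Put
$$\mu=\max\left\{\frac{\ell}{8|K|},\frac{\nu}{4\,\mathrm{vol}(C)}\right\},\qquad \zeta=\frac1{J+T+1},\qquad h=(1+1/\eta)(1+1/\zeta)B .$$

For each $u\in C$, divide the edges from $u$ to $V\setminus F_C$ into *groups*. Two edges are in the same group if they have the same cost and the same value of $\min\{J,\lfloor p(e)/c(e)\rfloor\}$. There are at most $\Lambda$ groups at each vertex. We keep them as lists, and update them whenever $p(e)$ changes.

A group is *large* if it has more than $h$ edges. For a group $\Gamma$ with cost $c_\Gamma$ and value $j$, define
$$\bar g_\Gamma(a)=\int_0^aU\big(j+1+\lfloor r/c_\Gamma\rfloor+s'\big)\,dr .$$
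Then $g^{s'}_e\le\bar g_\Gamma$ for every $e\in\Gamma$.

The *compressed energy* $\tilde{\mathcal E}$ is obtained from $\mathcal E$ as follows. For each large group $\Gamma$ at a vertex $u$, replace the terms $(u,w)$ with $uw\in\Gamma$ by the single term $|\Gamma|\,\bar g_\Gamma(\mathrm{lo}(u))$. We have $\tilde{\mathcal E}\ge\mathcal E$, and the splitting property also holds for $\tilde{\mathcal E}$.

Procedure Compress performs the following iteration $\lceil1/\mu\rceil$ times.

1. With probability $1/2$, choose $t$ uniformly from $K$. Otherwise choose $t$ from $C$ with probability proportional to its degree. Choose a random sink $t'$.

2. Consider the $(t,t')$-profiles of any height $\lambda$ that have $\mathrm{lo}=0$ outside $C$ and $\mathrm{hi}=\lambda$ on $F_C\cap F(t)$. Among them, maximize
$$(k-\theta')\lambda-\tilde{\mathcal E}(\pi)-\frac{\gamma\Delta}{\nu}\sum_v\deg(v)\,\mathrm{lo}(v).\tag{9}$$

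3. Apply the raise of the optimal profile.

The gain of this raise is at least the maximum of (9), which is nonnegative.

**Lemma 4.4** *Compress takes time $m^{o(1)}\Lambda\,\mathrm{vol}(C)$.*

**Proof:** By (3), the groups and the lists $F_C\setminus F(t)$ for all $t\in C$ can be prepared in time $\Lambda\,\mathrm{vol}(C)$.

In step 2, a term $(u,w)$ vanishes if $u\notin C$ or $w\in F_C\cap F(t)$. Each $u\in C$ retains at most $D$ terms with $w\in F_C\setminus F(t)$, which we find by dictionary lookups. It also retains at most $h$ terms for each group. The vertices of $F_C\cap F(t)$ outside $C$ contribute $\lambda$ each, and together form one linear term. Any other vertex outside $C$ that occurs in no retained term can be set to zero. So (9) is a difference program of size $\Lambda|C|\ell$, and it can be built in that time.

Suppose that the optimum has positive height, and split off its bottom layer. The upper part is a candidate in step 2. By optimality and the splitting property, (9) is nonnegative on the bottom layer. With (6), this gives $\gamma\Delta\,\mathrm{vol}(L_0)/\nu\le\Delta$. So step 3 examines at most $\nu/\gamma$ edges.

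There are at most $2/\mu$ iterations. By the definition of $\mu$ and (3),
$$\frac2\mu\,\Lambda\,(|C|\ell+\nu)\le\Lambda\big(|C||K|+\mathrm{vol}(C)\big)\le\Lambda\,\mathrm{vol}(C).$$
∎

The next lemma shows that the difference between the shifts $s$ and $s'$ pays for the compression.

**Lemma 4.5** *Every witness for $\mathcal A$ satisfies $\tilde{\mathcal E}(\pi_{tt'})\le(k-\theta)Y_{tt'}$.*

**Proof:** Let $\Gamma$ be a large group at $u$, with cost $c_\Gamma$ and value $j$. Put $\alpha=\mathrm{lo}(u)$. By the derivation of (8), it suffices to prove
$$|\Gamma|\,\bar g_\Gamma(\alpha)\le\sum_{uw\in\Gamma}x^\circ(uw)\,a_{uw}.\tag{10}$$
We may assume $\alpha>0$. The left derivative of $\bar g_\Gamma$ at $\alpha$ is $z=U(j+\lceil\alpha/c_\Gamma\rceil+s')$, so $\bar g_\Gamma(\alpha)\le z\alpha$.

The separations of the witness with $u\in L$ have total weight $\alpha$. By (4), each of them is crossed by all but at most $B$ edges of $\Gamma$. Hence $\sum_{uw\in\Gamma}(\alpha-a_{uw})\le B\alpha$. Call $uw\in\Gamma$ *good* if $a_{uw}\ge(1-\zeta)\alpha$. At most $B/\zeta$ edges of $\Gamma$ are not good.

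For a good edge, the definition of $x^\circ$ gives
$$x^\circ(uw)\ge U\big(j+\lceil(1-\zeta)\alpha/c_\Gamma\rceil-1+s\big).$$
If $\alpha/c_\Gamma\le1/\zeta$, then the argument of $U$ is at least $j+\lceil\alpha/c_\Gamma\rceil+s'+1$, because $s=s'+3$. Otherwise it is at least $j+J+T\ge J$. In both cases,
$$x^\circ(uw)\ge\min\{1,(1+\eta)z\}.$$

Take a separation $S$ of the witness with $u\in L$. Since $|\Gamma|>h$, the number of good edges in $\delta(S)$ is at least
$$|\Gamma|-B-B/\zeta\ge|\Gamma|/(1+\eta)\ge2\ell .$$
By Lemmas 2.2(d) and 3.1, $x^\circ(\delta(S))\le k-|Z|<2\ell$. So these edges cannot all have $x^\circ=1$, which forces $(1+\eta)z<1$. Consequently $x^\circ(\Gamma\cap\delta(S))\ge|\Gamma|z$. Multiplying by $y(S)$ and summing over $S$ proves (10). ∎

**Lemma 4.6** *Let $\Phi^{\rm end}$ be the value of $\Phi(\mathcal A;\theta,s)$ when Compress ends. Then $\mathbb E[\Phi^{\rm end}]\le\Lambda\cdot\mathbb E[\text{total gain of Compress}]$.*

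**Proof:** Condition on the state before one iteration, and take the witnesses for that state. The separations of $\mathcal A$ are reduced, so $\pi_{tt'}$ has $\mathrm{hi}=Y_{tt'}$ on $F(t)$. It is therefore a candidate in step 2. By Lemma 4.5 and $\mathrm{vol}(L)\le\nu$, its value in (9) is at least
$$(\theta-\theta'-\gamma\Delta)Y_{tt'}=2\gamma\Delta Y_{tt'} .$$

Each separation of $\mathcal A$ has $|L\cap K|>\ell/4$ and $\mathrm{vol}(L)>\nu/2$. So step 1 chooses $t\in L$ and $t'\in R$ with probability at least $\mu/(1+\beta)$. The expected gain of the iteration is therefore at least
$$\frac{2\gamma\mu}{1+\beta}\,\Delta|y|\ge\frac{2\gamma\mu}{1+\beta}\,\Phi(\mathcal A;\theta,s).$$
The current residual value is at least $\Phi^{\rm end}$, by Lemma 2.2(b). Summing over the $\lceil1/\mu\rceil$ iterations proves the lemma. ∎

### 4.4 Completing a phase.

A *sweep* for index $i$ calls Isolate once for each outer class and Compress once for each inner class. By Lemmas 4.2 and 4.4, it takes time $m^{1+o(1)}\Lambda$, and all its raises are legal.

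Residual values never increase during a phase. So Lemmas 3.3, 4.3 and 4.6 give a number $\Lambda_0\le\Lambda$ such that
$$\mathbb E[\Phi_i\text{ after the sweep}]\le\Lambda_0\,\mathbb E[\text{decrease of }\Phi_{i+1}\text{ during the sweep}]+\epsilon/32.\tag{11}$$
Here Lemma 2.2(b) bounds the total gain by the decrease of $\Phi_{i+1}$.

```
Phase
(1) perform the degree step and compute the partitions of Lemma 3.2
(2) Δ ← k,  s* ← 0
(3) while Δ > ε                                           – stage –
(4)     repeat 8I² times                                  – pass –
(5)         for i = 0, …, I − 1: perform ⌈16Λ₀⌉ sweeps for index i
(6)     Δ ← 3Δ/4,  s* ← s* + 3I + 1
```
Figure 2: Line (3) of CoverByRaises for program (VC).

**Lemma 4.7** *If (5) holds at the start of a stage, then with high probability it holds after line (6).*

**Proof:** Suppose that $\Phi_0>\epsilon/4$ at the start of a pass. Since $\Phi_I\le\Phi_{\max}\le2^I\epsilon/4$, some $i<I$ has $\Phi_{i+1}\le2\Phi_i$. Let $\phi>\epsilon/4$ be the value of this $\Phi_i$ at the start of the pass.

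Sum (11) over the sweeps for index $i$. The total decrease of $\Phi_{i+1}$ is at most $2\phi$, and $\Phi_i$ never increases. So the expected value of $\Phi_i$ after the pass is at most $\phi/8+\epsilon/32\le\phi/4$. By Markov's inequality, the pass halves $\Phi_i$ with probability at least $1/2$.

Each $\Phi_i$ can be halved from a value above $\epsilon/4$ at most $I$ times. So there are at most $I^2$ such events in total. By a Chernoff bound, after $8I^2$ passes we have $\Phi_0\le\epsilon/4$ with high probability. Lemma 2.2(c) then shows that, under $x^{s_0+1}$, every separation has value at least $k-\Delta/2-\epsilon/4\ge k-3\Delta/4$. ∎

**Proof of Theorem 4.1:** There are at most $\Lambda$ phases and stages in all. So with high probability, the conclusions of Lemmas 3.2 and 4.7 hold in every one of them. Each phase then ends with $\Delta\le\epsilon$ and $s_*\le\bar s$, as line (3) of Figure 1 requires. Theorem 2.1 gives feasibility and the bound on the cost.

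The algorithm performs $\Lambda$ sweeps, each in time $m^{1+o(1)}\Lambda$, provided that all numbers have $\Lambda$ bits. The slopes in our difference programs have a common denominator of that length. The heights of the raises in a sweep are bounded by Lemma 2.2(a). The entries of $p$ are multiples of a power of two. By Fact 1.1, only the halving in Isolate makes this unit smaller, and Isolate is called $\Lambda$ times. The degree steps take time $m\Lambda$ by binary search.

Finally, each call to Fact 1.1 is restarted if it exceeds twice its expected time. We stop the whole algorithm if it exceeds the stated time bound. This adds only a polynomially small probability of failure. ∎

### 4.5 Other network design problems.

In a directed graph, $\delta(S)$ is the set of arcs from $L$ to $R$.

**Theorem 4.8** *Suppose that the instance is feasible, has no isolated vertices, and has integer costs in $[0,c_{\max}]$. For each program below, a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found with high probability. The time is the stated bound multiplied by $\mathrm{poly}(1/\epsilon,\log c_{\max})$.*

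*(a) Program (VC) on a simple directed graph, for any $k$: time $n^{2+o(1)}$.*

*(b) Program (VC) on an undirected graph, restricted to separations in which both $L$ and $R$ meet a terminal set $Q$: time $k^{O(1)}m^{1+o(1)}$. If we also require $Z\cap Q=\emptyset$ (uniform element connectivity), the time is $m^{1+o(1)}$ for any $k$.*

*(c) The program with integer requirements for $q$ pairs $(t,t')$, in which every separation with $t\in L$ and $t'\in R$ must have at least the required value: time $q\,m^{1+o(1)}$. The graph may be directed, and the rows may be restricted to $Z=\emptyset$.*

**Proof:** (a) The degree step treats both outdegrees and indegrees, and the energy has one term for each arc. Let $F(v)$, $\deg$ and $\mathrm{vol}$ refer to outgoing arcs. The proofs of Lemmas 3.1 and 3.2 are unchanged. In Lemma 3.3 we can no longer exchange $L$ and $R$. Instead, the separations with $|L|>|R|$ get their own classes, defined in the reversed graph.

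Isolate relies on reflection, so we do not use it. We make every class an inner class by dropping the condition on $|L\setminus F_C|$, and we run Compress with $K=C$. The dropped condition was used only to get $|L\cap K|>\ell/4$, which now always holds. So Lemmas 4.5 and 4.6 still apply. The bound in Lemma 4.4 becomes $m^{o(1)}\Lambda(|C|^2+\mathrm{vol}(C))$, which sums to $n^{2+o(1)}\Lambda$ over a partition.

(b) Omit the degree step and the clustering. For each power of two $\ell$, form one class from the rows with
$$|Z|<k,\qquad \ell/2<|L\cap Q|\le\ell,\qquad |L\cap Q|\le|R\cap Q| .$$
Lemma 3.3 holds for these classes by superadditivity alone. Run only Isolate, with $C=V$ and $B=\ell/\gamma+k$. Draw seeds from $Q$ and sinks uniformly from $Q\setminus\{t\}$.

In the proof of Lemma 4.3, let the penalty count only vertices of $Q$. Then $|L_0\cap Q|\le\ell/\gamma$ and $|Z_0|<k$, so at most $B$ possible seeds have $\mathrm{hi}>0$. A sink lies in $R$ with probability at least $1/(k+2)$. Thus $\Lambda_0$ grows by a factor $O(k^2)$, and so does the bit length.

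For element connectivity, require $\mathrm{lo}=\mathrm{hi}$ on $Q$ in every profile. Witnesses satisfy this condition, and splitting, reflection, minima and maxima preserve it. Now $B=\ell/\gamma$ suffices, and a sink lies in $R$ with probability at least $1/2$. So no factor of $k$ appears.

(c) Use $\bar s=0$ and $\eta=\epsilon$. In each phase, take the pairs in turn. For a pair with requirement $r$, apply a $(t,t')$-profile that maximizes $r\lambda-\mathcal E(\pi)$ at shift 0. If the rows have $Z=\emptyset$, impose $\mathrm{lo}=\mathrm{hi}$ everywhere.

The sums that define witnesses turn any raise on the rows of this pair into a profile of at least the same gain. So the applied raise has maximum gain on these rows. Afterward none of them is violated, since otherwise raising that row slightly further would give a larger gain. They stay satisfied until the phase ends. Each phase thus solves $q$ difference programs of size $m\Lambda$, and Theorem 2.1 applies. ∎

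Some dependence on $k$ is to be expected in the first part of (b). That problem includes testing vertex connectivity within a terminal set, for which Huang et al. [18] prove conditional lower bounds.
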